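\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wbar}{\bar\omega^c}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{How tree-depth limits the robust stabilization of clock networks\\ by heterogeneous narrow loop-filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pair of delay-coupled phase-locked loops can be stabilized by detuning the cut-off frequencies of their loop-filters at fixed mean.
We determine how far this effect can be pushed on an arbitrary connected graph.
We consider first-order filters, no feedback-delays, and a fixed phase-locked state whose linearized couplings are positive and reciprocal.
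Linear stability is required for all transmission-delays up to $\tau$ that are compatible with the state, and within a fixed relative tolerance on the filters.
We show that this can be achieved at every prescribed mean cut-off frequency.
For narrow filters and large $\tau$ we prove matching upper and lower bounds on the cost, which is governed by the tree-depth $d$ of the graph.
If the cut-off frequencies may differ by a factor $R$, the largest tolerable delay is of order $R^{3/(3d-4)}$.
At a fixed small mean cut-off frequency, the best guaranteed perturbation decay rate is of order $\tau^{-d}$ as $\tau\to\infty$.
The implied constants depend on the network, the state and the tolerance.
Both laws follow from a characterization, up to a constant factor, of all robust designs with narrow filters: in every connected subnetwork one clock must be far more inert than all the others.
\end{abstract}
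\maketitle

\section{Introduction}

Antenna arrays, positioning systems and multi-processor chips need a common time across many spatially separated clocks.
It is usually passed down a clock-tree from one reference.
Mutually coupled phase-locked loops (PLLs) offer an alternative in which no clock is privileged~\cite{Lindsey,Pollakis}.
Each PLL needs a low-pass filter to remove the high-frequency output of its phase-detector.
A narrow filter makes the clock inert, and inertia combined with transmission-delays can destabilize states that would be stable without filtering~\cite{Earl,Pollakis,Prousalis}.

Punetha and Wetzel~\cite{PW,PW2} found a remedy in heterogeneity.
For two clocks they showed, numerically and in experiment, that such a state can become stable when the cut-off frequencies are moved apart at constant mean.
Ref.~\cite{PW} leaves open how the effect depends on the topology, the number of clocks and the distribution of the parameters.
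Stability criteria for general topologies are available for identical inert oscillators with a common delay~\cite{Prousalis,Boerner}, and for identical delay-coupled oscillators with unequal degrees~\cite{Barioni}.
Identical, sufficiently wide filters are known to give stability for all delays~\cite{Ray}.
The stabilizing role of heterogeneity has also been established in broad classes of systems~\cite{Nishikawa,Montanari}.
To our knowledge, no earlier work bounds how much filter heterogeneity a given network needs in order to tolerate given delays.

Here we determine that amount up to constant factors, for narrow first-order filters and states with positive, reciprocal couplings.
We ask for robust stability: the design may use an upper bound on the delays but not their values, and the filters have a tolerance.
The answer is set by the tree-depth of the coupling graph, a parameter known from sparse elimination and vertex ranking~\cite{George,Bodlaender,Sparsity}.
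Our construction builds on the idea of stabilizing a system through nested time-scales, which goes back to Fisher and Fuller~\cite{Fisher}.
The main new point is the converse: every robust design with narrow filters has this nested form, with gaps of a definite size.
Graph colorings have entered the stability theory of second-order networks before, in a different problem with undamped nodes and no delays~\cite{Koerts}.

Section~\ref{sec:model} recalls the phase model, and Sec.~\ref{sec:stab} defines robust stability.
Section~\ref{sec:results} characterizes the robust designs and derives the scaling laws.
Section~\ref{sec:examples} evaluates them for common topologies, and Sec.~\ref{sec:discuss} discusses their meaning and scope.
The two directions of the characterization are proved in the appendices.

\section{Networks of delay-coupled clocks}\label{sec:model}

Let $G$ be a connected simple graph on a set $V$ of $N\ge2$ clocks.
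Each edge, written $k\sim l$, carries signals in both directions.
With first-order loop-filters and no feedback-delays, the phase model of Ref.~\cite{PW} reads
\begin{equation}\label{eq:model}
b_k\ddot\phi_k(t)+\dot\phi_k(t)=\omega_k+\frac{K_k}{n_k}\sum_{l\sim k}h\big[\phi_l(t-\tau_{kl})-\phi_k(t)\big].
\end{equation}
Clock $k$ has intrinsic frequency $\omega_k$, coupling strength $K_k>0$ and degree $n_k$.
The coupling function $h$ is $2\pi$-periodic, and the delays $\tau_{kl}$ and $\tau_{lk}$ may differ.
The integration time $b_k=1/\omega^c_k>0$ is the inverse cut-off frequency of the filter.
A larger $b_k$ means a narrower filter and a \emph{slower} clock.

We call $b=(b_k)$ a \emph{design}.
Its mean cut-off frequency is $\wbar=N^{-1}\sum_k\omega^c_k$, and its \emph{spread} is $b_{\max}/b_{\min}=\omega^c_{\max}/\omega^c_{\min}$.

\section{Phase-locked states and robust stability}\label{sec:stab}

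Fix a phase-locked solution $\phi_k=\Omega t+\beta_k$ with period $p=2\pi/\Omega>0$.
Its linearized couplings are
\[
\alpha_{kl}=\frac{K_k}{n_k}\,h'(\beta_l-\beta_k-\Omega\tau_{kl})\quad\text{for }k\sim l,
\]
and $\alpha_{kl}=0$ otherwise.
Throughout we assume that they are \emph{positive and reciprocal}: there are weights $w_k>0$ with
\begin{equation}\label{eq:recip}
w_k\alpha_{kl}=w_l\alpha_{lk}>0\quad\text{for all }k\sim l .
\end{equation}
Digital PLLs have a triangular $h$.
For them Eq.~\eqref{eq:recip} holds with $w_k=n_k/K_k$ whenever all phase-detectors work on a rising flank, however heterogeneous the frequencies, coupling strengths and delays are.
For general $h$, positive slopes imply Eq.~\eqref{eq:recip} on trees, including $N=2$, and for inphase states with symmetric delays.
We put $\alpha_k=\sum_l\alpha_{kl}$ and choose the unit of time so that $\max_k\alpha_k=1$.

A perturbation $w_k^{-1/2}v_ke^{\lambda t}$ of the phases solves the linearized equations if and only if $Z(\lambda)v=0$, where
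\begin{equation}\label{eq:Z}
Z(\lambda)=\lambda^2B+\lambda I+L+E(\lambda).
\end{equation}
Here $B=\diag(b_k)$ and
\[
s_{kl}=\sqrt{\alpha_{kl}\alpha_{lk}},\qquad L=\diag(\alpha_k)-(s_{kl}),\qquad E_{kl}(\lambda)=s_{kl}\big(1-e^{-\lambda\tau_{kl}}\big).
\]
We call the zeros of $\det Z$ \emph{roots}.
The root $\lambda=0$ corresponds to a common phase shift and is always simple (Appendix~\ref{app:suff}).
The state is \emph{stable} if all other roots have negative real part.

Neither the state nor the $\alpha_{kl}$ depend on the design.
They are also unchanged when whole periods are added to any delay.
Let $\tau^0_{kl}\in[0,p)$ be the residue of $\tau_{kl}$ modulo $p$.
Delays of the form $\tau_{kl}\in\tau^0_{kl}+\{0,p,2p,\dots\}$ are called \emph{compatible}.
All of them support the same solution of Eq.~\eqref{eq:model}.

Fix a tolerance $\delta\in(0,1)$, which may be arbitrarily small.
A design $b$ is \emph{$\tau$-robust} if the state is stable for all compatible delays $\tau_{kl}\le\tau$ and all integration times $b'$ with $|b'_k/b_k-1|\le\delta$.
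Its \emph{guaranteed decay rate} $\Gamma$ is the infimum of $-\re\lambda$ over the nonzero roots of all these systems.

Below, all constants, including those implied by $\asymp$, depend only on $(\alpha_{kl})$, $(\tau^0_{kl})$, $p$ and $\delta$.
They do not depend on $b$, $\wbar$ or $\tau$.

\section{Limits of stabilization by filter heterogeneity}\label{sec:results}

\subsection{Separation of integration times}

A \emph{subnetwork} is a set of at least two clocks that induces a connected subgraph.
Define the increasing function
\begin{equation}\label{eq:F}
F(x)=\tau^2+x\min\big(\tau,\sqrt x\,\big).
\end{equation}
A design is \emph{$C$-separated} if, in every subnetwork, the slowest clock $l$ and the second slowest clock $k$ satisfy $b_l\ge C\,F(b_k)$.

\begin{theorem}\label{thm:sep}
Assume Eq.~\eqref{eq:recip}.
There are constants $0<c\le1\le C$, $b_*>0$ and $\tau_*\ge\max(1,p)$ such that for all $\tau\ge\tau_*$:
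\begin{enumerate}
\item[(a)] Every $C$-separated design is $\tau$-robust and has $\Gamma\ge c/b_{\max}$.
\item[(b)] Every $\tau$-robust design with $b_{\min}\ge b_*$ is $c$-separated and has $\Gamma\le C/b_{\max}$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:suff} and part (b) in Appendix~\ref{app:nec}.
The proof of (b) lengthens at most one edge at a time, by the same amount in both directions.
Tolerating one long cable at an unknown position is therefore as costly, up to constants, as tolerating all compatible delays.
Some lower bound on $b_{\min}$ is needed in (b), because identical filters with $b_k\le1/2$ are stable for all delays~\cite[Theorem~2]{Ray}.

The form of $F$ has a simple heuristic explanation.
A clock $k$ surrounded by much slower clocks resonates at a frequency of order $b_k^{-1/2}$.
Faster clocks attached to it follow in phase, and short delays among them add damping.
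A slower clock $l$ adjacent to this group responds in antiphase, with relative amplitude $b_k/b_l$.
A delay on the edge to $l$ can then produce negative damping of order $(b_k/b_l)\min(\tau,\sqrt{b_k})$, against an intrinsic damping of order one.
The term $\tau^2$ keeps the delays short compared with the period of any mode shared by several clocks.

\subsection{Cut-off frequencies and decay rates at fixed mean}

The \emph{tree-depth} of a single vertex is one.
For a larger connected graph it is
\begin{equation}\label{eq:td}
\td(G)=1+\min_{k}\ \max\{\td(H):H\text{ a component of }G-k\},
\end{equation}
see Ref.~\cite{Sparsity}.
We write $d=\td(G)\ge2$.

\begin{theorem}\label{thm:mean}
Assume Eq.~\eqref{eq:recip} and let $\tau\ge\tau_*$.
For every $\wbar>0$ there is a $\tau$-robust design with mean cut-off frequency $\wbar$.
If $\wbar\le1/(Nb_*)$, the suprema over all such designs satisfy
\begin{equation}\label{eq:law}
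\sup\omega^c_{\min}\;\asymp\;\sup\Gamma\;\asymp\;\frac{\tau^{2-d}}{F(1/\wbar)}\;\asymp\;
\begin{cases}
\tau^{-d}, & \wbar\ge\tau^{-4/3},\\
\tau^{2-d}\,(\wbar)^{3/2}, & \tau^{-2}\le\wbar\le\tau^{-4/3},\\
\tau^{1-d}\,\wbar, & \wbar\le\tau^{-2}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Construction.}
Carry out the recursion~\eqref{eq:td} with optimal choices until every clock is removed.
Let the rank of a clock be the tree-depth of the piece from which it is removed.
The ranks lie in $\{1,\dots,d\}$, and rank one occurs.
Every subnetwork has a unique clock of highest rank, namely the clock removed from the smallest piece that contains the subnetwork.

Put $x_1=1/\wbar$ and $x_{j+1}=NC\,F(x_j)$.
This sequence increases, because $F(x)\ge x$ for $\tau\ge1$.
Give the clocks of rank $j$ the integration time $\theta x_j$.
For $\theta=1$ the mean cut-off frequency lies in $[\wbar/N,\wbar]$, so it equals $\wbar$ for some $\theta\in[1/N,1]$.
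Since $\theta x_{j+1}\ge CF(\theta x_j)$, the design is $C$-separated and hence $\tau$-robust.
For $j\ge2$ we have $x_j\ge\tau^2$ and therefore $F(x_j)\le2\tau x_j$.
This gives
\begin{equation}\label{eq:upper}
b_{\max}\le NC\,(2NC\tau)^{d-2}\,F(1/\wbar).
\end{equation}

\emph{Lower bound.}
Let $b$ be any $\tau$-robust design with $b_{\min}\ge b_*$, and put $S_d=V$.
Given a connected set $S_j$ of tree-depth at least $j\ge2$, delete its slowest clock.
By Eq.~\eqref{eq:td}, some remaining component $S_{j-1}$ has tree-depth at least $j-1$.
Now let $x_j$ denote the largest integration time in $S_j$.
Theorem~\ref{thm:sep}(b) gives $x_j\ge cF(x_{j-1})$ for $j\ge2$.
For these $j$ it follows that $x_j\ge c\tau^2$, so $F(x_j)\ge\sqrt c\,\tau x_j$.
Hence
\begin{equation}\label{eq:lower}
b_{\max}\ge c\,(c^{3/2}\tau)^{d-2}\,F(b_{\min}).
\end{equation}

A design with mean $\wbar\le1/(Nb_*)$ has $b_{\min}\ge1/(N\wbar)\ge b_*$, and so $F(b_{\min})\ge N^{-3/2}F(1/\wbar)$.
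Thus Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} match, which proves the claim for $\omega^c_{\min}=1/b_{\max}$.
The claim for $\Gamma$ follows from the two rate bounds in Theorem~\ref{thm:sep}.
\end{proof}

The first assertion extends the stabilization at constant mean observed in Ref.~\cite{PW} to every connected graph and arbitrarily long delays, for all states that satisfy Eq.~\eqref{eq:recip}.
Equation~\eqref{eq:law} gives the price of making it robust.

\subsection{The largest tolerable delay}

We now leave the mean free and limit only the amount of heterogeneity.

\begin{theorem}\label{thm:margin}
Assume Eq.~\eqref{eq:recip}.
Let $\tau_{\max}(R)$ be the supremum of all $\tau$ for which some design with $b_{\min}\ge b_*$ and spread at most $R$ is $\tau$-robust.
For all sufficiently large $R$,
\begin{equation}
\tau_{\max}(R)\asymp R^{\,3/(3d-4)} .
\end{equation}
This order is attained with $\wbar=\tau^{-4/3}$.
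\end{theorem}

\begin{proof}
For $\tau\ge1$ we have $F(x)/x=\tau^2/x+\min(\tau,\sqrt x)\ge\tau^{2/3}$.
The first term gives this bound when $x\le\tau^{4/3}$, and the second gives it otherwise.
For $\tau\ge\tau_*$, Eq.~\eqref{eq:lower} therefore forces a spread of at least a constant times $\tau^{d-4/3}$.

Conversely, apply the construction above with $\wbar=\tau^{-4/3}$.
Then $b_{\min}\ge\tau^{4/3}/N$, which exceeds $b_*$ for large $\tau$.
Equation~\eqref{eq:upper} gives $b_{\max}=O(\tau^d)$, so the spread is $O(\tau^{d-4/3})$.
\end{proof}

\section{Examples of coupling topologies}\label{sec:examples}

Table~\ref{tab:td} lists standard values of the tree-depth~\cite{Sparsity}.
For the grid, the lower bound follows from its tree-width and the upper bound from nested dissection~\cite{George}.

\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
topology & tree-depth $d$ & exponent of $R$ in $\tau_{\max}$\\ \hline
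pair or star & $2$ & $3/2$\\
triangle, or chain of four clocks & $3$ & $3/5$\\
chain of $N$ clocks & $\lceil\log_2(N+1)\rceil$ & $\Theta(1/\log N)$\\
ring of $N$ clocks & $1+\lceil\log_2N\rceil$ & $\Theta(1/\log N)$\\
$n\times n$ grid & $n\le d\le3n$ & $\Theta(1/n)$\\
all-to-all & $N$ & $3/(3N-4)$\\ \hline
\end{tabular}
\caption{Tree-depth and the exponent of Theorem~\ref{thm:margin}.}\label{tab:td}
\end{table}

The pair studied in Ref.~\cite{PW} belongs to the most favorable class.
Stars, including the pair, are the only connected graphs with $d=2$.
They are therefore the only networks in which the tolerable delay grows faster than the spread.
On a chain of seven clocks the construction uses the ranks $1,2,1,3,1,2,1$.
A checkerboard of two narrow filter types on a grid fails for large $\tau$, however different the two types are, because its slowest clock is not unique.
For a general graph, finding the exponent is NP-hard, since computing the tree-depth is~\cite{Bodlaender}.

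\section{Discussion and design implications}\label{sec:discuss}

Mutual coupling is attractive because it does without a clock-tree.
Theorem~\ref{thm:sep} shows that robust stabilization by narrow filters brings a tree back, encoded in the integration times.
One clock must be far more inert than the whole network.
When it is removed, each remaining component needs a dominant clock of its own, and so on.
Some branch of this hierarchy has at least $d$ levels, and each level beyond the second costs a factor of order $\tau$ in bandwidth and in the guaranteed decay rate.
A designer who relies on this mechanism at long delays should therefore prefer topologies of small tree-depth.

The results have a definite scope.
The constants depend on the network, so the laws describe long delays on a fixed graph and are not uniform in $N$.
The constants in Theorem~\ref{thm:sep}(b) come from a compactness argument and are not explicit.
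The lower bounds use both the tolerance and the uncertainty in the delays, and make no claim about filters tuned to one known set of delays.
The coupling strengths are arbitrary but fixed.
Reducing them is another route to stability, paid for by a smaller locking range.
Non-reciprocal couplings, feedback-delays and filters of higher order are not covered.

\appendix

\section{Separated designs are robust}\label{app:suff}

\subsection{Preliminaries}

For a matrix $M$ we write $M_J$ for the principal submatrix on $J$ and $M_{J,J'}$ for an off-diagonal block.
Norms are Euclidean.
The symmetric matrix $(s_{kl})$ is similar to $(\alpha_{kl})$, so its norm is at most one.
The matrix $L$ is positive semidefinite, and its kernel is spanned by the positive unit vector $u$ with $u_k\propto\sqrt{w_k}$.
We use three standard consequences of the Perron--Frobenius theorem~\cite{Berman}.
\begin{enumerate}
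\item[(P1)] For $\emptyset\ne J\subsetneq V$, the matrix $L_J$ is positive definite. Its inverse is entrywise nonnegative, and positive on each connected component of $J$.
\item[(P2)] $\adj L=\kappa uu^T$ with $\kappa>0$. Together with (P1), this makes $\adj L_W$ entrywise positive for every connected set $W$.
\item[(P3)] For connected $W$ and real $y$, the smallest eigenvalue of $L_W-\diag(y)$ is simple and has a positive eigenvector.
\end{enumerate}
By (P2), $(\det Z)'(0)=\kappa\big(1+\sum_{k,l}s_{kl}\tau_{kl}u_ku_l\big)>0$, so the root $\lambda=0$ is simple.

Theorem~\ref{thm:sep}(a) follows from the next lemma.

\begin{lemma}\label{lem:strip}
There are $\eta,\varepsilon\in(0,1/4]$, depending only on $L$, with the following property.
If $\tau\ge1$, the design is $\eta^{-3}$-separated, and all delays in Eq.~\eqref{eq:Z} lie in $[0,\tau]$, then no nonzero root satisfies $-\varepsilon/b_{\max}\le\re\lambda\le0$.
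\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
We have $F(x)\ge x$, and $F(\theta x)\le\theta^{3/2}F(x)$ for $\theta\ge1$.
If $C\ge\eta^{-3}(1+\delta)^{3/2}/(1-\delta)$, every $b'$ within tolerance of a $C$-separated design is therefore $\eta^{-3}$-separated.
Fix such a $b'$, put $B'=\diag(b'_k)$, and multiply all delays by $\theta\in[0,1]$.

Roots with $\re\lambda\ge0$ obey $|\lambda|^2b'_{\min}\le|\lambda|+4$, so they are bounded uniformly in $\theta$.
By Lemma~\ref{lem:strip}, the only root on the imaginary axis is the simple root at zero.
By Rouch\'e's theorem, the number of roots with $\re\lambda>0$ is then independent of $\theta$.
At $\theta=0$ a root with unit null vector $v$ satisfies $\lambda^2v^*B'v+\lambda+v^*Lv=0$, so this number is zero.
At $\theta=1$, Lemma~\ref{lem:strip} now gives $\re\lambda<-\varepsilon/b'_{\max}\le-\varepsilon/(2b_{\max})$ for all nonzero roots.
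\end{proof}

\subsection{Proof of Lemma~\ref{lem:strip}}

In this proof, implied constants depend only on $L$, and $\eta$ is taken sufficiently small.
Suppose that $Z(\lambda)v=0$ with $\|v\|=1$, where $\lambda=\sigma+\ii\gamma\ne0$ and $-\varepsilon/b_{\max}\le\sigma\le0$.
By complex conjugation we may assume $\gamma\ge0$.

Separation applied to $V$ gives $b_{\max}\ge\eta^{-3}\tau^2$, so $|\sigma|\tau\le\eta^3$.
Hence $|e^{-\lambda t}|\le2$ for $0\le t\le\tau$, and
\begin{equation}\label{eq:Enorm}
\|E(\lambda)\|\le3|\lambda|\rho\le3,\qquad\text{where }\rho=\min(\tau,1/|\lambda|).
\end{equation}
The imaginary part of $v^*Zv=0$ is $\gamma(1+2\sigma v^*Bv)+\im v^*Ev=0$.
Since $\varepsilon\le1/4$, this yields
\begin{equation}\label{eq:energy}
\gamma/2\le-\im v^*E(\lambda)v .
\end{equation}
It follows that $|\lambda|\le7$, $\rho\ge1/7$ and $\|Z-\lambda^2B\|\le12$.

Put $y_k=|\lambda|^2b_k$.
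Call clock $k$ \emph{light} if $y_k<\eta$, \emph{resonant} if $\eta\le y_k\le1/\eta$, and \emph{heavy} if $y_k>1/\eta$.
The slower of any two adjacent clocks has integration time at least $\eta^{-3}\tau^2$.
Therefore
\begin{equation}\label{eq:short}
|\lambda|\le|\lambda|\tau\le\eta\quad\text{if some two adjacent clocks are both non-heavy.}
\end{equation}

\emph{Step 1. If $J$ contains no resonant clock and the light clocks of $J$ do not exhaust $V$, then $\|Z_J^{-1}\|=O(1)$.}

Split $J$ into its light part $\Lambda$ and its heavy part $H$.
Either $\Lambda$ contains no edge and $E_\Lambda=0$, or Eq.~\eqref{eq:short} gives $E_\Lambda=O(\eta)$.
In both cases $Z_\Lambda=L_\Lambda+\ii\gamma I+O(\eta)$, which has a bounded inverse by (P1).
Moreover $Z_H=\lambda^2B_H+O(1)$, so $Z_H^{-1}=O(\eta)$.
The off-diagonal blocks are bounded.
The Schur complement of $Z_H$ is thus $Z_\Lambda+O(\eta)$, and the claim follows.

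\emph{Step 2. Light clocks follow in phase.}

Let $S$ be a connected set and $r\in S$.
Assume that $r$ is not heavy and that all clocks of $J=S\setminus\{r\}$ are light.
Define a vector $g$ on $S$ by $g_r=1$ and $g_J=-Z_J^{-1}Z_{J,r}$.
If $J\neq\emptyset$, then Eq.~\eqref{eq:short} applies and $g_J=-L_J^{-1}L_{J,r}+O(\eta)$.
The leading term is entrywise positive by (P1), because each component of $J$ contains a neighbor of $r$.
Hence
\begin{equation}\label{eq:g}
|g_k|\asymp1\quad\text{and}\quad|\arg g_k|\le\pi/16\qquad\text{for all }k\in S .
\end{equation}

\emph{Step 3. Some clock is resonant.}

Suppose not.
Since $Z$ is singular, Step 1 shows that all clocks are light.
Apply Step 2 with $S=V$ and any $r$.
Then $v$ is a nonzero multiple of $g$.
Using $u^TL=0$, the equation $u^TZg/\lambda=0$ becomes
\[
-\lambda\,u^TBg=u^Tg+\sum_{k,l}s_{kl}u_kg_l\int_0^{\tau_{kl}}e^{-\lambda t}\,dt .
\]
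By Eqs.~\eqref{eq:short} and~\eqref{eq:g}, all terms on the right lie in the sector $|\arg|\le\pi/8$.
Their sum has modulus at least $\re u^Tg$, which is bounded below.
The number $u^TBg$ lies in the sector $|\arg|\le\pi/16$ and is $O(b_{\max})$.
Thus $|\arg(-\lambda)|\le3\pi/16$, and $-\sigma\ge c_1/b_{\max}$ with $c_1>0$ depending only on $L$.
We choose $\varepsilon<c_1$ and obtain a contradiction.

\emph{Step 4. The mode is localized around the resonant clocks.}

For each resonant clock $r$, let $S_r$ be its component in the subgraph of non-heavy clocks.
All other clocks of $S_r$ are light.
Otherwise the two largest integration times in $S_r$ would differ by a factor of at most $\eta^{-2}$, contrary to separation.
The sets $S_r$ are therefore disjoint, and no edge joins two of them.

Let $W$ be their union, and let $\partial W$ be the set of clocks outside $W$ with a neighbor in $W$.
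If $l\in\partial W$ is adjacent to $S_r$, then $l$ is heavy, and $l$ and $r$ are the two slowest clocks of $S_r\cup\{l\}$.
Since $\sqrt{b_r}\ge\sqrt\eta/|\lambda|$, separation gives
\[
y_l\ge\eta^{-3}y_r\min\big(\tau,\sqrt{b_r}\big)\ge\eta^{-3/2}\rho\ge\rho/\eta .
\]
Row $l$ of $Zv=0$ gives $y_l|v_l|\le12$.
Hence $v=O(\eta/\rho)$ on $\partial W$.

The set $V\setminus(W\cup\partial W)$ contains no resonant clock and has no neighbor in $W$.
Step 1, applied to its rows, shows that $v=O(\eta/\rho)$ there too.
In the same way, the rows of $S_r\setminus\{r\}$ give $v=v_rg^{(r)}+O(\eta/\rho)$ on $S_r$, where $g^{(r)}$ is the vector of Step 2.
Let $\tilde v$ equal $v_rg^{(r)}$ on each $S_r$ and zero elsewhere.
Then $\|v-\tilde v\|=O(\eta/\rho)$ and $\|\tilde v\|=O(1)$.
By Eq.~\eqref{eq:Enorm},
\begin{equation}\label{eq:approx}
v^*E(\lambda)v=\tilde v^*E(\lambda)\tilde v+O(\eta|\lambda|).
\end{equation}

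\emph{Step 5. The localized mode is damped.}

Because a resonant clock exists, $b_{\max}^{-1/2}\le\eta^{-1/2}|\lambda|$.
Hence
\[
|\sigma|\tau\le\tau/b_{\max}\le\eta^{3/2}b_{\max}^{-1/2}\le\eta|\lambda| .
\]
This gives $\gamma\ge|\lambda|/2$ and $\|E(\lambda)-E(\ii\gamma)\|\le2\eta|\lambda|$.
We may therefore replace $E(\lambda)$ by $E(\ii\gamma)$ on the right of Eq.~\eqref{eq:approx}.
Now
\[
\im\tilde v^*E(\ii\gamma)\tilde v=\gamma\sum_r|v_r|^2\sum_{k,l\in S_r}s_{kl}\int_0^{\tau_{kl}}\re\Big(\overline{g^{(r)}_k}\,g^{(r)}_l\,e^{-\ii\gamma t}\Big)dt\;\ge\;0 .
\]
Indeed, a set $S_r$ contributes only if it contains an edge, and then Eqs.~\eqref{eq:short} and~\eqref{eq:g} make the integrands positive.
Equation~\eqref{eq:energy} now gives $|\lambda|/4\le O(\eta|\lambda|)$, which is false for small $\eta$. \qed

\section{Robust designs are separated}\label{app:nec}

This appendix proves Theorem~\ref{thm:sep}(b).
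To \emph{lengthen an edge by $t$} means to add a multiple $t$ of $p$ to both of its delays $\tau^0$, leaving all other delays at their values $\tau^0$.
For a real vector $v$ we put
\[
D(v)=v^Tv+\sum_{k,l}s_{kl}\tau^0_{kl}v_kv_l .
\]

\subsection{The bound on the decay rate}

Take the delays $\tau^0$ and put $q=u^TBu/b_{\max}\in[\min_ku_k^2,\,1]$.
By (P2),
\[
b_{\max}\det Z(z/b_{\max})=\kappa z\,\big[qz+D(u)\big]+O(1/b_{\max}),
\]
uniformly for bounded $z$ and for all designs with $b_{\max}\ge1$.
Here $D(u)\ge1$.
The bracket is at least $D(u)/2$ at $z=-D(u)/2$, and at most $-D(u)$ at $z=-2D(u)/\min_ku_k^2$.
For large $b_{\max}$ the determinant therefore vanishes between these two points.
This proves $\Gamma\le C/b_{\max}$ once $b_*$ and $C$ are large enough.

\subsection{A limiting sequence of designs}

Suppose that no constants $c$, $b_*$, $\tau_*$ give the separation claimed in (b).
Then there is a sequence of $\tau$-robust designs with $\tau\to\infty$ and $b_{\min}\to\infty$, each having a subnetwork $S$ whose two slowest clocks satisfy $b_l\ge b_k$ and $b_l/F(b_k)\to0$.
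We suppress the sequence index.
Passing to a subsequence, we may assume that $S$, $k$ and $l$ are fixed and that every ratio of two integration times converges in $[0,\infty]$.
We may also assume that the same term of $F(b_k)$ is always the larger one.
Then one of the following holds:
\[
\text{(I)}\quad b_l/b_k=o\big(\min(\tau,\sqrt{b_k})\big),\qquad\qquad\text{(II)}\quad b_l=o(\tau^2).
\]
We will derive a contradiction in both cases.

For a reference clock $a$, define
\[
\mu_m=\lim b_m/b_a,\qquad U=\{m:\mu_m<\infty\},\qquad P=\{m\in U:\mu_m>0\},
\]
and let $W$ be the component of $a$ in the subgraph induced by $U$.
Call $y\in\mathbb R^W$ \emph{attainable} if $y_m=x\theta_m\mu_m$ for some $x>0$ and numbers $\theta_m$ with $|\theta_m-1|<\delta$.
Suppose that $y$ is attainable and that
\[
M(y)=L_W-\diag(y)
\]
has a one-dimensional kernel.
We then call a real vector $v$ that spans this kernel, extended by zero to $V$, a \emph{mode at $a$}.

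No nonzero kernel vector $v$ of $M(y)$, for attainable $y$, vanishes on all of $W\cap P$.
Otherwise $v^TLv=\sum_my_mv_m^2=0$, so $v$ would be a multiple of $u$ and would not vanish at $a\in W\cap P$.
In particular, every mode has $v^TLv>0$.

\begin{lemma}\label{lem:edge}
There is no mode $v$ at $a$ together with an edge $j\sim f$ such that
\begin{equation}\label{eq:chi}
\chi:=\big[v_j+(Lv)_j\big]v_f<0\qquad\text{and}\qquad1+b_j/b_a=o\big(\min(\tau,\sqrt{b_a})\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $v$, $j$ and $f$ exist, and let $x$, $\theta_m$ and $y$ belong to $v$.
We construct an unstable system that the definition of robustness forbids.

\emph{Choice of the filters.}
Put $\theta_m=1$ outside $P$.
Choose $\theta_m$ on $P\setminus W$, with $|\theta_m-1|<\delta$, so that $L_{U\setminus W}-\diag(x\theta_m\mu_m)$ is invertible.
This is possible because the determinant is a polynomial in these $\theta_m$ that is nonzero at the origin, by (P1).
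Extend $y_m=x\theta_m\mu_m$ to $U$.
No edge joins $W$ to $U\setminus W$, so $v$ spans the kernel of $L_U-\diag(y)$.

Pick $r\in W\cap P$ with $v_r\ne0$ and normalize $v_r=1$.
The adjugate of $L_U-\diag(y)$ is a nonzero multiple of $vv^T$.
Deleting row and column $r$ from $L_U-\diag(y)$ therefore leaves an invertible matrix.

Let $\gamma=\sqrt{x/b_a}\to0$.
For $m\ne r$ put $b'_m=\theta_mb_m$ and $Y_m=\gamma^2b'_m$.
Then $Y_m\to y_m$ in $U$, and $Y_m\to\infty$ outside $U$.
For numbers $\lambda$ with $\lambda/(\ii\gamma)\to1$ and matrices $X\to0$, consider the linear system
\begin{equation}\label{eq:aux}
\tilde v_r=1,\qquad\lambda^2b'_m\tilde v_m+\big[(L+X)\tilde v\big]_m=0\quad(m\ne r).
\end{equation}
After division of equation $m$ by $1+Y_m$, its coefficients converge.
The limit system requires $\tilde v_r=1$, $\tilde v=0$ outside $U$, and $(L\tilde v)_m=y_m\tilde v_m$ on $U\setminus\{r\}$.
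Its unique solution is $v$.
So Eq.~\eqref{eq:aux} is eventually uniquely solvable, and
\begin{equation}\label{eq:conv}
\tilde v\to v,\qquad Y_m\tilde v_m\to(Lv)_m\quad(m\neq r).
\end{equation}
The second limit follows from the first and Eq.~\eqref{eq:aux}.

Let $\hat v$ be the real solution for $\lambda=\ii\gamma$ and $X=0$.
Define the remaining integration time by $\gamma^2b'_r=Y_r=(L\hat v)_r$.
Then $Y_r\to(Lv)_r=y_r$, so Eq.~\eqref{eq:conv} also holds for $m=r$.
Furthermore $b'_r/b_r\to\theta_r$, so $b'$ is eventually within tolerance.
With $B'=\diag(b'_m)$ we have exactly
\begin{equation}\label{eq:exact}
L\hat v=\gamma^2B'\hat v .
\end{equation}

\emph{Choice of the delay.}
Fix $A>0$ with $D(v)+2s_{jf}A\chi<0$.
Lengthen the edge $j\sim f$ by $t=p\lceil A(1+Y_j)/p\rceil$.
Since $Y_j=O(b_j/b_a)$, Eq.~\eqref{eq:chi} gives $t=o(\tau)$ and $\gamma t\to0$.
The delays are thus compatible and eventually at most $\tau$.
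Along a subsequence, $t/(1+Y_j)$ converges to some $A'\in[A,A+p]$.

\emph{The unstable root.}
Let $Z$ be the matrix~\eqref{eq:Z} for these filters and delays.
Put $\lambda=\ii\gamma+\gamma^2z$, with $z$ in a fixed disc.
Let $\tilde v(z)$ solve Eq.~\eqref{eq:aux} with $X=\lambda I+E(\lambda)$, which tends to zero.
This solution is analytic in $z$, and Eq.~\eqref{eq:conv} holds uniformly on the disc.
The vector $Z\tilde v$ vanishes except at $r$, and $\hat v_r=1$.
Hence $\lambda$ is a root whenever $\hat v^TZ\tilde v=0$.
By Eq.~\eqref{eq:exact},
\[
\frac{\hat v^TZ\tilde v}{\ii\gamma}=\frac{\lambda^2+\gamma^2}{\ii\gamma^3}\,\hat v^TL\tilde v+\frac{\lambda}{\ii\gamma}\,\hat v^T\tilde v+\frac{\hat v^TE(\lambda)\tilde v}{\ii\gamma}.
\]
The first prefactor tends to $2z$.
Each entry of $E(\lambda)/(\ii\gamma)$ equals $s_{mm'}\tau_{mm'}(1+o(1))$.
By Eq.~\eqref{eq:conv}, applied to $\hat v$ and to $\tilde v$, both $t\hat v_j\tilde v_f$ and $t\hat v_f\tilde v_j$ tend to $A'\chi$.
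The right side therefore converges uniformly to
\[
2z\,v^TLv+D(v)+2s_{jf}A'\chi .
\]
This linear function has a positive real zero, and we take the disc to contain it.
By Hurwitz's theorem there is eventually a root with $\re\lambda=\gamma^2\re z>0$.
This contradicts robustness.
\end{proof}

The next lemma shows that two comparable clocks cannot be linked through clocks of comparable or much smaller inertia.

\begin{lemma}\label{lem:peers}
For every reference clock $a$, we have $W\cap P=\{a\}$.
\end{lemma}

\begin{proof}
Suppose that $P'=W\cap P$ has at least two elements.
The second smallest eigenvalue of $M(x\mu)$ is positive at $x=0$.
It is negative for large $x$, because $M(x\mu)$ is then negative definite on the vectors supported in $P'$.
So it vanishes at some $x>0$.
By (P3), $M(y)$ is then singular and has a negative eigenvalue at $y=x\mu$.
Small changes of the coordinates in $P'$ keep $y$ attainable and keep the negative eigenvalue.
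We make two kinds of such changes.

First we make the kernel one-dimensional.
If its dimension exceeds one, take a kernel vector $v$ and $r\in P'$ with $v_r\ne0$, and change $y_r$ slightly.
Pairing the new kernel equation with $v$ shows that the new kernel consists of the old kernel vectors that vanish at $r$.
The dimension thus drops by exactly one, and we repeat as needed.

Next we remove the zero entries of the kernel vector $v$.
Take $r\in P'$ with $v_r\ne0$, so that $(\adj M)_{rr}\ne0$.
Then $\det M$ is affine in $y_r$ with nonzero slope.
After any sufficiently small change of the other coordinates in $P'$, a small change of $y_r$ restores $\det M=0$.
The entries in column $r$ of $\adj M$ do not involve $y_r$.
They are polynomials in the other coordinates, and by (P2) they are nonzero at the origin.
We can therefore choose the change so that none of them vanishes.
The kernel is then one-dimensional and is spanned by this column.

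We have obtained a mode $v$ with no zero entry in $W$.
It is orthogonal to the positive eigenvector of the smallest eigenvalue, so it takes both signs.
As $W$ is connected, it contains an edge $j\sim f$ with $v_jv_f<0$.
For this edge, $\chi=(1+y_j)v_jv_f<0$ and $b_j/b_a$ is bounded.
This contradicts Lemma~\ref{lem:edge}.
\end{proof}

\subsection{Case (I)}

Take $a=k$, so that $S\setminus\{l\}\subset U$.
On a path from $k$ to $l$ in $S$, every clock before $l$ lies in $W$.
Hence $l$ has a neighbor $f\in W$.
Since $\mu_l\ge1$, Lemma~\ref{lem:peers} forces $l\notin U$.
In particular $W\ne V$.

Let $e_k$ be the coordinate vector of clock $k$.
By (P1), $v=L_W^{-1}e_k$ is positive on $W$.
By Lemma~\ref{lem:peers}, $y=e_k/v_k$ is attainable.
The kernel of $M(y)$ is spanned by $v$, so $v$ is a mode at $k$.
We have $v_l=0$, $(Lv)_l<0$ and $v_f>0$.
Together with (I), this shows that Eq.~\eqref{eq:chi} holds for $j=l$, contradicting Lemma~\ref{lem:edge}.

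\subsection{Case (II)}

Take $a=l$.
Then $S\subset W$, so $l$ has a neighbor $f$ in $J=W\setminus\{l\}$.
By Lemma~\ref{lem:peers}, $\mu$ vanishes on $J$.
Let $\psi(\xi)$ be the vector on $J$ with entries $\psi_f=\xi s_{lf}$ and $\psi_m=s_{lm}$ for $m\ne f$.
Define the polynomial
\[
Q(\xi)=\alpha_l-\psi(\xi)^TL_J^{-1}\psi(\xi).
\]
The value $Q(1)$ is a Schur complement of $L_W$, so it is nonnegative.
By (P1), $Q$ is strictly decreasing on $[0,1]$.
Hence $\nu=\sqrt{Q(1/2)}$ is positive.

We claim that for some $\vartheta>0$ the function $z^2+Q(e^{-\vartheta z})$ has a zero with $\re z>0$.
Let $\vartheta\to\infty$ through multiples of $2\pi/\nu$, and put $z=\ii\nu+\zeta/\vartheta$.
The function converges, locally uniformly in $\zeta$, to $Q(e^{-\zeta})-Q(1/2)$.
This limit is nonconstant and vanishes at $\zeta=\ln2$, so the claim follows from Hurwitz's theorem.
Fix such a $\vartheta$.

Use the nominal filters, and lengthen the edge $l\sim f$ by $t=p\lceil\vartheta\sqrt{b_l}/p\rceil$.
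By (II), $t=o(\tau)$, so these delays are eventually allowed.
Put $\lambda=z/\sqrt{b_l}$, and divide each row $m\notin U$ of $Z(\lambda)$ by $b_m/b_l$.
Such a row tends to $z^2e_m^T$.
The factors $e^{-\lambda\tau_{mm'}}$ tend to $e^{-\vartheta z}$ on the lengthened edge and to one elsewhere.
The limit matrix is block triangular, and the determinant converges locally uniformly to
\[
z^{2(N-|U|)}\;\det\!\big[L_{U\setminus W}+z^2\diag(\mu_m)\big]\;\det L_J\;\big[z^2+Q(e^{-\vartheta z})\big].
\]
No factor vanishes identically, and the last factor has a zero with $\re z>0$.
By Hurwitz's theorem there is eventually a root with $\re\lambda>0$.
This contradicts robustness and completes the proof of Theorem~\ref{thm:sep}(b). \qed

\end{document}
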